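# Deciding Which Supports Basis Pursuit Recovers from the Delsarte-Goethals Frame Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

Duarte, Jafarpour, and Calderbank found clustered sparse vectors in the null space of the Delsarte-Goethals frame (DGF), and pointed out that the supports on which recovery fails have not been characterized. We show that, for basis pursuit with real signals, no efficient characterization exists unless P = NP. Consider the full DGF of order zero, with $N=2^m$ rows, $m$ odd, and $N^2$ columns. It is NP-hard to distinguish supports on which every signal is stably recovered from supports on which some signal suffers constant relative error. This holds for supports of size at most $N^{1/2+\epsilon}$ whose columns are well conditioned, and the exponent $1/2$ is optimal. For every DGF of fixed order with at least two bases, we show that the exact decision problem is NP-hard under randomized reductions. In both results the matrix is prescribed and the support is the only input. The proofs assemble clustered null vectors into a graph on which a maximum cut problem can be posed.

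## I. Introduction

Compressive sensing (CS) [2] estimates a sparse signal $f\in\mathbb R^{\mathcal C}$ from $N\ll\mathcal C$ measurements $y=\Phi f$. The standard estimator is basis pursuit (BP) [3], which returns a vector of least $\ell_1$ norm consistent with $y$. The Delsarte-Goethals frame (DGF) [4, 5] is a deterministic choice of $\Phi$. Its coherence guarantees recovery on every support with fewer than a constant times $\sqrt N$ elements. The guarantees for much larger supports assume that the support is drawn at random [6, 7].

Supports in applications are often highly structured. Duarte, Jafarpour, and Calderbank [1] showed that this matters: the null space of the DGF contains clustered sparse vectors, and recovery degrades on clustered signals such as raster-scanned wavelet coefficients. Their work leads to a basic question. *Given a support, does BP recover every signal on it?* One might expect a complete answer for the DGF, since its columns form a group and all their inner products are explicit Gauss sums.

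In this paper, we show that the question is computationally intractable. Our main result concerns the full frame of order zero, also known as the Kerdock frame. For this frame the question is coNP-complete. It stays hard under the promise that recovery either succeeds or fails by a constant margin. The hard supports have at most $N^{1/2+\epsilon}$ elements, and their Gram matrices have all eigenvalues in $[1/3,5/3]$. Our second result covers every DGF of fixed order with two or more bases. It uses a randomized reduction and has no constant margin.

Clustered null vectors are the source of the hardness. The vectors in [1] join one cluster of columns to another. We show that the Kerdock frame has clusters that behave like the points and lines of a plane, with null vectors along the incidences. A subdivision of any graph of bounded degree can be drawn in this plane. The choice of support then imposes a nonconvex cost at every node of the graph. Most of the work goes into showing that the rest of the null space cannot interfere.

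The remainder of the paper proceeds as follows. Section II gives background and discusses earlier work. Section III states our results, Section IV applies them to recovery certificates and raster scannings, and Section V concludes. The theorems are proven in the appendices.

## II. Background and Related Work

### A. The Delsarte-Goethals Frame

Let $N=2^m$. The set $DG(m,r)$ consists of $N^{r+1}$ binary symmetric $m\times m$ matrices whose pairwise differences have rank at least $m-2r$. Put $Q_P(x)=xPx^\top \bmod 4$, so that
$$Q_P(x+x')=Q_P(x)+Q_P(x')+2xPx'^\top \pmod 4$$
for $x,x'\in\mathbb F_2^m$. The vectors
$$\varphi_{P,b}(x)=N^{-1/2}\,i^{Q_P(x)+2bx^\top},\qquad b\in\mathbb F_2^m,$$
form an orthonormal basis. A DGF of order $r$ concatenates $R$ of these bases. It has $\mathcal C=RN$ columns and coherence $\mu\le 2^r/\sqrt N$.

As in [1], signals are real, and $\mathcal N(\Phi)$ denotes the real null space. The Gray-mapped frame of [1] has the same real null space, so our results apply to it as well.

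For $m$ odd, identify $\mathbb F_2^m$ with the field $\mathbb F=\mathbb F_{2^m}$, using dual bases for $x$ and $b$ so that $bx^\top=\operatorname{Tr}(bx)$. The standard set $DG(m,0)$ consists of the matrices $P_\alpha$, $\alpha\in\mathbb F$, with $xP_\alpha x'^\top=\operatorname{Tr}(\alpha xx')$ modulo 2 [4, 8]. The *Kerdock frame* uses all $N$ of them. We label its columns by pairs $(\alpha,b)\in\mathbb F^2$. Orthogonal complements in $\mathbb F$ refer to the trace form.

### B. Basis Pursuit on a Given Support

Call a support $S$ *recoverable* if every $f$ supported on $S$ is the unique BP solution for $y=\Phi f$. Define
$$\Delta(S)=\max\{\|v_S\|_1-\|v_{S^c}\|_1:\ v\in\mathcal N(\Phi),\ \|v\|_1=1\}.$$
Then $S$ is recoverable if and only if $\Delta(S)<0$ [9, 10]. The size of $\Delta(S)$ controls the error of a BP solution $\hat f$.

- If $\Delta(S)\le-\eta$, then $\|\hat f-f\|_1\le(2/\eta)\|f_{S^c}\|_1$ for every signal $f$. Indeed, $v=\hat f-f$ satisfies $\|v_{S^c}\|_1-\|v_S\|_1\le2\|f_{S^c}\|_1$.
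- If $\Delta(S)\ge\eta$, then some nonzero $f$ supported on $S$ has $\|\hat f-f\|_1\ge\eta\|f\|_1$. Take $f=v_S$ for a maximizer $v$, and note that $-v_{S^c}$ has the same measurements.

The equation $\Phi^*\Phi v=0$ gives
$$\|v\|_\infty\le\mu\|v\|_1\quad\text{for } v\in\mathcal N(\Phi).\tag{1}$$
Hence every support with $|S|<1/(2\mu)$ is recoverable.

### C. Related Work

Computable sufficient conditions for recovery include Tropp's exact recovery condition [11], the capacity sets of Shtok and Elad [12], and the conditions of Juditsky and Nemirovski [13].

When the matrix is part of the input, it is NP-hard to find sparsest representations [14] and to compute null space and restricted isometry constants [15]. Hardness of certifying the restricted isometry property has also been studied for approximation [16] and on average [17]. The result of Tillmann and Pfetsch [15] is the closest to ours. It concerns all supports of a given size at once, and its reduction builds the matrix. Bruck and Naor [18] proved that decoding is hard for a fixed family of codes designed for that purpose.

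None of these results applies to a matrix specified in advance. For such matrices, structure can make recovery easier, as Dragotti and Lu [19] showed for spikes and sines.

## III. Clustered Null Vectors and the Complexity of Recovery

We first record the inner products of the Kerdock frame. For $\alpha\ne\alpha'$, put $\beta=\alpha+\alpha'$ and $Q=Q_{P_{\alpha'}}-Q_{P_\alpha}$. Then $\varphi_{\alpha,b}^*\varphi_{\alpha',b'}=N^{-1/2}h(b+b')$, where
$$h(c)=N^{-1/2}\sum_x i^{Q(x)}(-1)^{\operatorname{Tr}(cx)}.$$
Substituting $x+c'/\beta$ for $x$ gives $h(c)=i^{Q(c'/\beta)}(-1)^{\operatorname{Tr}(cc'/\beta)}h(c+c')$. With Parseval's identity, this shows that $|h|=1$ and
$$h(c+c')\,h(0)=h(c)\,h(c')\,(-1)^{\operatorname{Tr}(cc'/\beta)}.\tag{2}$$
The number $\sqrt N h(0)$ is a Gaussian integer of norm $2^m$ with $m$ odd, so $\sqrt2\,h(0)=\pm1\pm i$.

A *cluster* is a set of columns $\{\alpha\}\times(o+A)$, where $A$ is a subspace of $\mathbb F$ called its *direction*. A dyadic column interval of [1] that lies within one basis is an example.

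**Proposition 1.** *Let $A$ be a subspace, $A'=\beta A^\perp$, and $\psi=h/h(0)$. Let $u$ be the vector equal to $-h(0)\psi/\sqrt N$ on $\{\alpha\}\times A$, to $\bar\psi/|A'|$ on $\{\alpha'\}\times A'$, and to zero elsewhere. Let $J$ translate the index $b$ by $\sqrt\beta$. Then $\Phi u=0$ and $(I+J)\operatorname{Re}u\in\mathcal N(\Phi)$.*

*Proof.* Let $p$ and $p'$ be the unit vectors $\psi/\sqrt{|A|}$ and $\bar\psi/\sqrt{|A'|}$ on the two clusters. Since $|A||A'|=N$, (2) shows that the Gram block between the clusters is $h(0)\,p\,p'^*$. Therefore $\Phi p'=h(0)\Phi p$, which is the first claim.

A pair $(f,f')$ of coefficient vectors on the two bases is null exactly when $f=-Gf'$, where $G$ is convolution with $h/\sqrt N$. Since $Q(x)\equiv\operatorname{Tr}(\sqrt\beta\,x)\pmod 2$, we have $\bar G=JG=GJ$. So if $(f,f')$ is null, then so are $(Jf,Jf')$, $(\bar f,J\bar f')$, and $(J\bar f,\bar f')$. Adding the four pairs gives the second claim. □

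These vectors are relatives of the Dirac combs of [20] and of the Haar wavelet pairs of [1]. A single cluster can take part in many of them, and the $\ell_1$ norm of their superposition on part of the cluster depends on their relative signs. We use this dependence to encode a hard problem.

In what follows, a support is given by its indicator vector. Our main result is proven in Appendix B.

**Theorem 1.** *There is an absolute constant $\eta>0$ such that the following holds for every $\epsilon>0$. Given a support $S$ in the Kerdock frame with $N=2^m$ rows, $m$ odd, it is NP-hard to distinguish*
$$\Delta(S)\ge\eta\qquad\text{from}\qquad\Delta(S)\le-\eta.$$
*The reduction is deterministic. Its supports satisfy $|S|\le N^{1/2+\epsilon}$, and all eigenvalues of $\Phi_S^*\Phi_S$ lie in $[1/3,5/3]$.*

By (1), the exponent $1/2$ cannot be lowered. The proof uses a separate basis for every node of a graph. Two bases suffice if we give up the constant margin and allow randomness, as we show in Appendix C.

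**Theorem 2.** *Fix $r\ge0$ and $\epsilon>0$. For every large odd $m$, or for every large even $m$, fix a DGF of order $r$ with $R\ge2$ bases, computable in time polynomial in $N$. For this family, deciding whether a given support with $|S|\le N^{1/2+\epsilon}$ fails to be recoverable is NP-hard under randomized reductions.*

Theorem 2 includes the real frames built from zero-diagonal matrices. With $m$ even, $r=0$, and $R=2$, such a frame is the union of the identity and Walsh-Hadamard bases, up to a rotation, column signs, and column order.

## IV. Application: Recovery Certificates and Raster Scannings

A recovery certificate is a piece of evidence, such as a dual solution of a convex relaxation, that proves a support recoverable. Theorem 1 limits all such certificates, however long it takes to find them.

**Corollary 1.** *For the Kerdock frame and real signals:*

1. *Deciding whether a support is recoverable is coNP-complete.*
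2. *Unless NP = coNP, no sound system of recovery certificates, of polynomial length and checkable in polynomial time, covers all supports with $\Delta(S)\le-\eta$.*

*Proof.* A support fails to be recoverable exactly when, for some sign vector $s$ on $S$, the linear program $\Phi v=0$, $\langle s,v_S\rangle=1$, $\|v_{S^c}\|_1\le1$ is feasible. Thus recoverability is in coNP, and Theorem 1 gives the first statement. Certificates as in the second statement would certify every negative instance of an NP-complete problem. □

The remedy proposed in [1] for compressive imaging is to permute the wavelet coefficients before measuring them. A minimal requirement on such a raster scanning is that it send the first $K$ coefficients, which belong to the coarsest scales, to a recoverable support. Every support of size $K$ arises in this way from some permutation. For the Kerdock frame, checking this requirement for a given $K$ and a given raster scanning is therefore coNP-complete. This does not prevent the analysis of particular or random raster scannings.

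## V. Conclusions and Further Work

We have shown that the null space of the DGF is rich enough to encode NP-hard problems through the choice of a support alone. For the Kerdock frame, no efficient test separates stable recovery from failure by a constant margin unless P = NP, even among well-conditioned supports. The results concern recovery of all signals on a support, and do not address signals with random signs.

Three questions remain. We do not know whether a constant margin is hard when the number of bases is bounded. Our constant $\eta$ is very small, and we do not know whether it can approach 1. Finally, [1] suggests seeking new deterministic matrices whose null spaces can be described completely. Our results do not exclude such matrices, but they identify interlocking clustered null vectors as an obstacle.

## Appendix A. A Hard Problem on Graphs of Bounded Degree

Let $H$ be a simple graph. Its subdivision has a *variable node* $j$ for each vertex and a *pair node* $jk$ for each edge, and $jk$ is joined to $j$ and $k$. Write $E$ for the edges of the subdivision and $E(a)$ for those at node $a$. Given functions $g_a:\{\pm1\}^{E(a)}\to\mathbb Q$, define
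$$F(z)=\sum_a\sum_{s\in\{\pm1\}^{E(a)}}g_a(s)\Big|\sum_{e\in E(a)}s_ez_e\Big|,\qquad z\in\mathbb R^E.$$
A sign vector is *balanced* if its entries sum to zero.

**Lemma 1.** *There are constants $D\ge2$, $B$, and $\eta_0>0$ for which the following problem is NP-hard. Given $H$ with positive even degrees at most $D$, and functions $g_a$ bounded by $B$, distinguish between:*

- *(Yes) Some $z\in\{\pm1\}^E$, constant on $E(j)$ for every variable node $j$, has $F(z)\ge\eta_0\|z\|_1$.*
- *(No) Every $z\in\mathbb R^E$ has $F(z)\le-\eta_0\|z\|_1$.*

*Proof.* There is $\eta_1\in(0,1)$ for which the following is NP-hard [21]. Given a graph $H_0$ of maximum degree 3 on $n_0$ vertices and a number $0\le T\le3n_0/2$, decide whether its maximum cut is at least $T$ or at most $T-\eta_1n_0$.

Add to $H_0$ the edges of an explicit expander of bounded degree [22], first padding with $O(n_0)$ isolated vertices and adjusting $\eta_1$ if necessary. Pair up the vertices of odd degree and join each pair to a new vertex. The resulting graph $H$ has $n_1\le3n_0/2$ vertices. By edge expansion, there is a constant $C_0$ such that every $y\in\mathbb R^{n_1}$ has an entry $y_*$ with
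$$\sum_j|y_j-y_*|\le C_0\sum_{jk\in H}|y_j-y_k|.\tag{3}$$

Put $\kappa=(2T-\eta_1n_0)/n_1$, so that $|\kappa|\le3$, and define
$$\Lambda(x)=\sum_{jk\in H}\big(|x_j+x_k|+|x_j-x_k|-|x_j|-|x_k|\big)=\sum_{jk\in H}\big||x_j|-|x_k|\big|,$$
$$F_0(x)=\sum_{jk\in H_0}|x_j-x_k|-\kappa\|x\|_1-7C_0\Lambda(x).$$
For a sign vector $x$ we have $F_0(x)=2\operatorname{cut}(x)-2T+\eta_1n_0$. In the Yes case this is at least $\eta_1n_0$ for some sign vector. In the No case it is at most $-\eta_1n_0$ for all of them.

For general $x$, apply (3) to $y_j=|x_j|$. It shows that $x$ is within $\ell_1$ distance $C_0\Lambda(x)$ of $y_*$ times a sign vector. The first two terms of $F_0$ together are 6-Lipschitz. In the No case, therefore,
$$F_0(x)\le-\eta_1n_0y_*-C_0\Lambda(x)\le-\tfrac23\eta_1\|x\|_1.$$

To define $F$, let $x_j$ be the mean of $z$ over $E(j)$. In $F_0$, keep the terms $|x_j|$ and replace each $|x_j\pm x_k|$ by $|z_e\pm z_{e'}|$, where $E(jk)=\{e,e'\}$. This changes the value by $O(\delta)$, where $\delta=\sum_j\sum_{e\in E(j)}|z_e-x_j|$. Then subtract a large constant times
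$$\sum_j\ \sum_{s\text{ balanced}}\Big|\sum_{e\in E(j)}s_ez_e\Big|.$$
Balanced vectors span the orthogonal complement of the constants. This sum therefore vanishes when $\delta=0$ and is always at least a constant times $\delta$. The resulting function has the required form, and both cases follow. □

Below, $n$ is the number of nodes of the subdivision, which we may assume large. We take the smallest admissible $N\ge n^M$, where $M\ge\max(10^6,2/\epsilon)$ is a sufficiently large constant. Terms $o(\cdot)$ refer to $n\to\infty$ and are uniform over instances and over null vectors of unit $\ell_1$ norm. The symbol $\mathbb E$ denotes the average over a cluster.

## Appendix B. Proof of Theorem 1

### A. A Family of Cluster Directions

Put $\nu=N^{-1/10000}\le n^{-100}$. We need a variant of a cyclic subspace code [23].

**Lemma 2.** *For large odd $m$, one can find in time polynomial in $N$ a subspace $V\ni1$ of dimension $(m+1)/2$ such that any two of the $2(N-1)$ subspaces $\lambda V$, $\lambda V^\perp$ ($\lambda\ne0$) have at most $\nu\sqrt N$ elements in common.*

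*Proof.* Write $\mathbb F=\mathbb F_2(\tau)$, and let $U_k$ be the span of $1,\tau,\dots,\tau^{k-1}$. With $\ell=\lceil m/20\rceil$ and $k=\lfloor m/400\rfloor$, put
$$V_0=U_\ell+\sum_{l=0}^{19}\tau^{l\ell}U_k,\qquad\dim V_0\le m/10+1.$$
For $\gamma\neq0$, the form $\operatorname{Tr}(\gamma xx')$ has rank $k$ on $U_k\times\mathbb F$. The twenty spaces $\tau^{l\ell}U_\ell$ span $\mathbb F$, so the form has rank at least $k/20$ on some $U_k\times\tau^{l\ell}U_\ell$. It has the same rank on $\tau^{l\ell}U_k\times U_\ell\subseteq V_0\times V_0$. Thus every $V\supseteq V_0$ satisfies
$$\dim(V\cap\gamma^{-1}V^\perp)\le\dim V-k/20.$$

Next, enlarge $W=V_0$ one vector at a time to dimension $\lfloor2m/5\rfloor$. For $\gamma\notin\{0,1\}$, call $x$ *bad for $\gamma$* if $x$, $\gamma x$, or $(1+\gamma)x$ lies in $W+\gamma W$. At most a fraction $3N^{-1/5}$ of all vectors are bad for $\gamma$. Adjoining a bad vector raises $\dim(W\cap\gamma W)$ by at most 2, and adjoining any other vector leaves it unchanged.

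Give $\gamma$ the weight $N^{f(\gamma)/5}$, where $f(\gamma)$ counts its bad steps so far. By averaging, some $x$ multiplies the total weight by at most 4. We adjoin such an $x$, which necessarily lies outside $W$. The final total weight is less than $N^2$, so $f(\gamma)<10$ for every $\gamma$.

Extend $W$ arbitrarily to $V$. Then $\dim(V\cap\gamma V)\le0.3m+25$, and $\dim(V^\perp\cap\gamma V^\perp)=\dim(V\cap\gamma^{-1}V)-1$. For large $m$, all three bounds are at most $m/2-m/10000$. □

Let $\mathcal A$ be this family of subspaces. It is closed under nonzero scaling and under orthogonal complements.

A *chirp of slope $\gamma$* is a function $\psi:\mathbb F\to\{\pm1,\pm i\}$ with
$$\psi(c+c')=\psi(c)\psi(c')(-1)^{\operatorname{Tr}(\gamma cc')}.$$
The chirps form a group of order $N^2$, in which slopes add. Those of slope zero are the characters. By (2), $h/h(0)$ has slope $1/\beta$.

If $\gamma\ne0$ and $A\in\mathcal A$, expanding the square gives $|\mathbb E_A\psi|^2\le|A\cap\gamma^{-1}A^\perp|/|A|$. Hence
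$$|\mathbb E_A\psi|\le2\sqrt\nu.\tag{4}$$

### B. Placing the Clusters

We represent variable nodes by points of a parabola and pair nodes by chords. Encoding problems in point-line configurations is a classical idea; see [24]. Choose $t_j\in\mathbb F$ for each vertex of $H$, and put
$$\alpha_j=t_j^2,\quad A_j=t_jV,\qquad\alpha_{jk}=t_jt_k,\quad A_{jk}=(t_j+t_k)V^\perp.$$
For the edge $e=(j,jk)$, let $\beta_e=\alpha_j+\alpha_{jk}=t_j(t_j+t_k)$ and $d_e=\sqrt{\beta_e}$. We require:

- (G1) The $t_j$ are nonzero, and the $\alpha_a$ are distinct.
- (G2) For any three disjoint edges of $H$, the three vectors $(1,t_j+t_k,t_jt_k)$ are independent over $\mathbb F$.
- (G3) At each node $a$, the elements $1/\beta_e$, $e\in E(a)$, are independent over $\mathbb F_2$.
- (G4) At each node $a$, the elements $d_e$, $e\in E(a)$, are independent over $\mathbb F_2$ modulo $A_a$.

Conditions (G1)–(G3) ask that $O(n^3)$ nonzero polynomials of bounded degree do not vanish.

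At a variable node $j$, (G4) asks that no nonempty sum of the elements $1+\sqrt{t_k/t_j}$ lie in $V$. At a pair node $jk$, it asks that $\sqrt{t_j/(t_j+t_k)}$, $\sqrt{t_k/(t_j+t_k)}$, and 1 lie outside $V^\perp$. The element 1 does, since $1\in V$ and $\operatorname{Tr}1=1$. Each remaining expression is injective in one variable when the others are fixed and nonzero.

For uniformly random $t_j$, each of these $O(n^3)$ conditions thus fails with probability $O(N^{-1/2})$. Each involves boundedly many variables, so the method of conditional expectations finds a valid choice in polynomial time.

For $\alpha\ne\alpha_a$, define $A_a(\alpha)=(\alpha+\alpha_a)A_a^\perp\in\mathcal A$.

**Lemma 3.** *Distinct nodes $a,b$ satisfy $A_a(\alpha_b)=A_b$ if and only if they are adjacent. For each $\alpha$, at most $D$ nodes have the same subspace $A_a(\alpha)$.*

*Proof.* The equality is impossible for two nodes of the same kind. For the nodes $l$ and $jk$ it reads $(t_l+t_j)(t_l+t_k)=0$.

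Next, $A_j(\alpha)=\lambda V^\perp$ means $t_j^2+\lambda t_j+\alpha=0$, which holds for at most two $j$. Likewise, $A_{jk}(\alpha)=\lambda V$ means $t_jt_k+\lambda(t_j+t_k)+\alpha=0$. If two such pairs share a vertex $j$, then $(\lambda,\alpha)=(t_j,t_j^2)$, and every such pair contains $j$. Otherwise there are at most two such pairs, by (G2). □

Node $a$ receives the *main cluster* $X_a=\{\alpha_a\}\times A_a$ and the *spare clusters* $X_a+d_e$, $e\in E(a)$. All these clusters are disjoint by (G1) and (G4). Let $X$ be their union, and let $X'$ be the union of the spare clusters. Then
$$|X|\le(D+1)n\sqrt{2N}\le N^{1/2+\epsilon}.$$

Apply Proposition 1 to the main clusters of an edge $e=(j,jk)$, with $\alpha=\alpha_j$, and call its chirp $\psi_e$. Put
$$\rho_e=-\sqrt2\,h(0)=\pm1\pm i,\qquad\chi_{j,e}=\rho_e\psi_e,\qquad\chi_{jk,e}=\bar\psi_e.$$
We obtain $u_e\in\mathcal N(\Phi)$ that equals $\operatorname{Re}\chi_{a,e}/|X_a|$ on $X_a$ for each endpoint $a$. It repeats these values on $X_a+d_e$ and vanishes elsewhere.

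The *pattern* of $c\in X_a$ is $s(c)=(\operatorname{Re}\chi_{a,e}(c))_{e\in E(a)}$. Its entries are $\pm1$ at variable nodes, and $0$ or $\pm1$ at pair nodes. Let $p_a(s)$ be the fraction of $X_a$ with pattern $s$.

To find how often the tuple $(\psi_e)_{e\in E(a)}$ takes a given value, expand the indicator of that value in products of powers of the $\psi_e$. By (G3) and (4), a product with some odd exponent has mean $o(1)$. A product with only even exponents is a character and has mean 0 or 1. Every real value of the tuple therefore has frequency at least $4^{-D}-o(1)$, so
$$p_a(s)\ge4^{-D}-o(1)\quad\text{for all }s\in\{\pm1\}^{E(a)}.\tag{5}$$

At a pair node $jk$, the character $\psi_e^2(c)=(-1)^{\operatorname{Tr}(cd_e/\beta_e)}$ is nontrivial for $e=(j,jk)$, because $d_e\notin A_j$. The same expansion then shows that each of the four values $(\pm i,\pm i)$ has frequency at least $1/17$. It also shows that $\mathbb E|\operatorname{Re}\chi_{jk,e}|=1/2$. Thus $\|u_e\|_1=3$, and half of this mass lies on $X'$.

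### C. The Shape of an Arbitrary Null Vector

The next lemma is the heart of the proof. Mass outside $X$ can disturb the main clusters, but its total effect on all $n$ of them is only a constant multiple of that mass.

**Lemma 4.** *Let $v\in\mathcal N(\Phi)$ with $\|v\|_1=1$. For each cluster $Y$ of $X$, put $f_Y=|Y|\,v_Y$.*

*(a) There is $\xi\in\mathbb C^E$ such that*
$$\sum_a\mathbb E\Big|f_{X_a}-\sum_{e\in E(a)}\operatorname{Re}(\xi_e\chi_{a,e})\Big|\le3D\|v_{X^c}\|_1+o(1).$$

*(b) For each fixed $\zeta>0$ there are functions $f'_Y$, bounded by $\sqrt2$ and each a combination of at most $\zeta^{-2}$ chirps, such that $\sum_Y\mathbb E|f_Y-f'_Y|\le C_1\zeta+o(1)$. The constant $C_1$ depends only on $D$.*

*Proof.* Let $Y=\{\alpha_a\}\times(o+A_a)$, parametrized by $c\in A_a$. An *$a$-class* is a cluster of direction $A_a(\alpha)$ in a basis $\alpha\ne\alpha_a$. The $a$-classes partition the columns outside the basis $\alpha_a$.

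By (2), the inner products of the columns of $Y$ with a column $(\alpha,c')$ are a multiple of the chirp
$$c\mapsto\frac{h(c)}{h(0)}(-1)^{\operatorname{Tr}(c(o+c')/\beta)},\qquad\beta=\alpha+\alpha_a.$$
On $A_a$ this chirp depends only on the class $K$ containing the column, and we call it $\psi_K$. The equation $\Phi^*\Phi v=0$ gives
$$f_Y=\sum_Ky_K\psi_K,\qquad|y_K|\le\sqrt2\,\|v_K\|_1.\tag{6}$$

Different classes in one basis have orthogonal chirps. Classes in different bases have chirps of different slopes. By (4), for any set $\mathcal K$ of $a$-classes,
$$\mathbb E\Big|\sum_{K\in\mathcal K}y_K\psi_K\Big|\le\Big(\sum_{K\in\mathcal K}|y_K|^2\Big)^{1/2}+2\nu^{1/4},\qquad y_K=\mathbb E[f_Y\bar\psi_K]+O(\sqrt\nu).\tag{7}$$

Call a class *active* if it is one of the clusters of $X$. By Lemma 3, the active $a$-classes are exactly the clusters of the neighbors of $a$. Call any other class *heavy* if $\|v_K\|_1\ge n^{-3}$, and *light* otherwise. By (6) and (7), the light classes together contribute $o(1/n)$ to $f_Y$ in mean absolute value.

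Let $m_a$ be the total mass of the heavy $a$-classes. We claim that
$$\sum_am_a\le D\|v_{X^c}\|_1+o(1).\tag{8}$$
The heavy classes of all nodes and the clusters of $X$ form a collection of $O(n^4)$ clusters. Call a column *exceptional* if it lies in two of them with different directions. By Lemma 2 and (1), the exceptional columns carry mass $O(n^8\nu)$. Each is counted at most $n$ times in (8), for a total of $o(1)$.

A nonexceptional column of $X$ lies in no heavy class, since that class would coincide with a cluster of $X$. A nonexceptional column outside $X$ lies in heavy classes of at most $D$ nodes, by Lemma 3. This proves (8).

For (b), let $M_Y$ be the sum of $|y_K|$ over the active and heavy classes. Each cluster of $X$ is active for at most $D$ nodes, so (8) gives $\sum_YM_Y\le C_1$. Let $f'_Y$ consist of the active and heavy terms with $|y_K|>\zeta^2M_Y$. By (7), the remaining terms contribute at most $\zeta M_Y+o(1/n)$.

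For (a), take $Y=X_a$. The conjugate of $\psi_K$ is $\psi_{K+\sqrt\beta}$. Since $f_Y$ is real, (7) gives
$$y_{K+\sqrt\beta}=\overline{y_K}+O(\sqrt\nu).\tag{9}$$
Let $e$ join $a$ to $b$, and let $y_{a,e}$ be the coefficient of the class $X_b$. By (9), the classes $X_b$ and $X_b+d_e$ together contribute $\operatorname{Re}(2y_{a,e}\psi_{X_b})+O(\sqrt\nu)$.

Any other active class in this basis has the form $X_b+d_{e'}$ with $e'\ne e$. Its partner in (9) is $X_b+d_{e'}+d_e$, which is not active by (G4). So its coefficient is matched in size by that of a heavy or light class. All terms other than the pairs $X_b$, $X_b+d_e$ therefore contribute at most $2\sqrt2\,m_a+o(1/n)$ in total.

It remains to compare the two ends of $e=(j,jk)$. The rank-one Gram block in Proposition 1 and (7) give
$$y_{j,e}=\rho_e\,\mathbb E[f_{X_{jk}}\psi_e]=\rho_e\,y_{jk,e}+O(\sqrt\nu).$$
Setting $\xi_e=2y_{jk,e}$ and using (8) proves (a). □

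### D. Choosing the Support

Let $L=10(2^{D+1}B+\eta_0)$. Define a weight $w$ on $X$ by
$$w(c)=\begin{cases}\theta\,g_a(s)/p_a(s)&c\in X_a,\ s(c)=s\in\{\pm1\}^{E(a)},\\-\theta L&c\in X_a,\ s(c)=0,\\-\theta\eta_0/4&c\in X',\\0&\text{otherwise.}\end{cases}$$
By (5), we can fix a constant $\theta>0$ for which $|w|\le1/(6D(D+1))$.

We round $w$ to signs by Raghavan's algorithm [25]. Given $w\in[-1,1]^q$ and $T$ test vectors in $[-1,1]^q$, it finds in polynomial time $\sigma\in\{\pm1\}^q$ such that $\sigma-w$ has inner product $O(\sqrt{q\log T}+\log T)$ with every test vector. We use the real and imaginary parts of the chirps as tests. This gives $\sigma:X\to\{\pm1\}$ with
$$|\mathbb E_Y(\sigma-w)\psi|\le N^{-1/5}\tag{10}$$
for every cluster $Y$ of $X$ and every chirp $\psi$. The reduction outputs $S=\{c\in X:\sigma(c)=1\}$.

Let $v\in\mathcal N(\Phi)$ with $\|v\|_1=1$. In Lemma 4(b), $|f'_Y|$ is a bounded function of at most $\zeta^{-2}$ chirps, each taking at most four values. It is therefore a combination of at most $4^{\zeta^{-2}}$ chirps with bounded coefficients. By (10), $\mathbb E(\sigma-w)|f'_Y|=o(1/n)$. Consequently
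$$\|v_S\|_1-\|v_{S^c}\|_1=\sum_{c\in X}w(c)|v_c|-\|v_{X^c}\|_1+\mathrm{err},\qquad|\mathrm{err}|\le2C_1\zeta+o(1).\tag{11}$$
Define $2\eta=\min\{\theta\eta_0/5,\ 1/(8D)\}$, and fix $\zeta$ with $2C_1\zeta<\eta$.

*Yes case.* Take $z$ from Lemma 1 and put $v=\sum_ez_eu_e$. Then $0<\|v\|_1\le3\|z\|_1$, and
$$\sum_Xw|v|=\theta F(z)-\frac{\theta\eta_0}4\cdot\frac32\|z\|_1\ge\frac58\theta\eta_0\|z\|_1\ge2\eta\|v\|_1.$$
After normalizing $v$, (11) gives $\Delta(S)\ge\eta$.

*No case.* Let $v$ be any normalized null vector. Take $\xi$ from Lemma 4(a) and put $z=\operatorname{Re}\xi$. Replacing each $f_{X_a}$ by its approximation changes $\sum_Xw|v|$ by at most $\frac12\|v_{X^c}\|_1+o(1)$.

After this replacement, the columns with sign patterns contribute at most
$$\theta F(z)+2^{D+1}B\theta\|\operatorname{Im}\xi\|_1,$$
since $|\operatorname{Im}\chi_{a,e}|\le1$. On the zero pattern of a pair node, the approximation equals $\pm\operatorname{Im}\xi_e\pm\operatorname{Im}\xi_{e'}$, and each choice of signs has frequency at least $1/17$. These columns contribute at most $-\theta L\|\operatorname{Im}\xi\|_1/10$. By Lemma 1 and the choice of $L$,
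$$\sum_Xw|v|-\|v_{X^c}\|_1\le-\theta\eta_0\|\xi\|_1-\frac{\theta\eta_0}4\|v_{X'}\|_1-\frac12\|v_{X^c}\|_1+o(1).$$
Lemma 4(a) also gives
$$1\le3\|\xi\|_1+\|v_{X'}\|_1+4D\|v_{X^c}\|_1+o(1).$$
The preceding bound is therefore at most $-2\eta+o(1)$, and (11) gives $\Delta(S)\le-\eta$.

### E. Conditioning

Different clusters of one node are orthogonal. For clusters of distinct nonadjacent nodes $a,b$, the Gram block equals $N^{-1/2}(-1)^{\operatorname{Tr}(cc'/\beta)}$ on $A_a\times A_b$, up to unimodular row and column factors. Its squared operator norm is $|A_b|\,|A_a\cap A_b(\alpha_a)|/N=O(\nu)$, by Lemmas 2 and 3. All these blocks together have norm $o(1)$.

For clusters $Y,Y'$ of adjacent nodes, the block is a unimodular multiple of $p_{Y,Y'}\,p_{Y',Y}^*$. Here $p_{Y,Y'}$ is the chirp of the class $Y'$ on $Y$, divided by $\sqrt{|Y|}$.

For fixed $Y$ there are at most $D(D+1)$ such vectors. Their restrictions to $S$ have inner products of the form $\frac12\mathbb E(1+\sigma)\psi\bar\psi'$. By (4), (10), and the bound on $w$, the Gram matrix of these restrictions has norm at most $0.6$. Every unit vector $f$ supported on $S$ therefore satisfies
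$$\big|\|\Phi f\|_2^2-1\big|\le\sum_Y\sum_{Y'}|\langle f|_Y,p_{Y,Y'}\rangle|^2+o(1)\le0.6+o(1).$$
This is less than $2/3$ for large $n$, which completes the proof of Theorem 1. □

## Appendix C. Proof of Theorem 2

We now place all variable nodes in one basis and all pair nodes in another. Implied constants may depend on $r$. Put $G=\operatorname{Re}\Phi^*\Phi$, so that $Gv=0$ for $v\in\mathcal N(\Phi)$.

### A. Clusters in Two Bases

Let $P_1,P_2$ be two matrices of the frame. Put $Q=Q_{P_2}-Q_{P_1}$ and $P=P_1+P_2$ modulo 2. The set $Z$ on which $Q$ is even is a subspace of codimension at most one. The form $xPx'^\top$ is alternating on $Z$, with rank at least $m-2r-2$.

Let $W$ be a maximal subspace of $Z$ on which this form vanishes, and put $q=N/|W|\le\sqrt{2N}$. Then $|W|^2$ equals $|Z|$ times the size of the radical of the form on $Z$. An entry of $G$ between the two bases has the form $N^{-1}\sum_{x\in Z}i^{Q(x)}(-1)^{cx^\top}$. Expanding its square shows that its modulus is at most $|W|/N=1/q$.

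Choose $o$ with $Q(x)=2ox^\top$ on $W$. Greedily choose $x_a\in Z$, one for each node, so that any $D+3$ of them are independent modulo $W$. This is possible for large $M$, since $\dim Z/W\ge m/2-r-1$. For variable nodes $a$ and pair nodes $b$, define disjoint clusters of size $q$ by
$$X_a=\{P_1\}\times(o+x_aP+W^\perp),\qquad X_b=\{P_2\}\times(x_bP+W^\perp).$$
Let $X$ be their union, so that $|X|=nq\le N^{1/2+\epsilon}$.

On the coset $x_a+x_b+W$, the columns $\varphi_{P_1,o+x_aP}$ and $\varphi_{P_2,x_bP}$ agree up to a sign. Restrict them to this coset and expand the result in each of the two bases. This gives a null vector $u_{ab}$ equal to $\psi_{ab}/q$ on $X_a$ and to $\psi_{ba}/q$ on $X_b$. Both $\psi_{ab}$ and $\psi_{ba}$ have the form
$$c\mapsto\pm(-1)^{c(x_a+x_b)^\top},\qquad c\in W^\perp.$$
The equation $Gu_{ab}=0$ and the bound $1/q$ on the entries force
$$G_{X_aX_b}=-\psi_{ab}\psi_{ba}^\top/q.\tag{12}$$

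The *pattern* of a column of $X_a$ is the tuple $(\psi_{ab})$, with $b$ ranging over the neighbors of $a$. Patterns at pair nodes are defined in the same way. By the independence of the $x_a$, the pattern is uniformly distributed on each cluster.

### B. Choosing the Support

Let $g'_a=g_a$, except that we subtract $Ln$ on the balanced patterns of variable nodes, where $L$ is a large constant. On the columns of $X_a$ with pattern $s$, put $w=\theta\,2^{|E(a)|}g'_a(s)$. Here $\theta=c_0n^{-3}$ for a small constant $c_0$, so $|w|\le1$. Draw independent signs $\sigma(c)$ with means $w(c)$, and let $S=\{c\in X:\sigma(c)=1\}$.

We use the contraction principle [26, Theorem 4.12]. It states that applying 1-Lipschitz functions vanishing at zero to the coordinates at most doubles the expected supremum of the absolute value of a Rademacher sum. Every null vector satisfies $v=(I-G)v$, and the entries of $I-G$ have modulus at most $\mu$. Symmetrization, contraction, and the subgaussian maximal inequality therefore bound the expectation of
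$$\sup_{v\in\mathcal N(\Phi),\ \|v\|_1=1}\Big|\sum_X(\sigma-w)|v|\Big|$$
by $4\mu\sqrt{2|X|\log(2\mathcal C)}=o(N^{-1/5})$. With probability $1-o(1)$, all normalized null vectors thus satisfy
$$\|v_S\|_1-\|v_{S^c}\|_1=\sum_Xw|v|-\|v_{X^c}\|_1+O(N^{-1/5}).\tag{13}$$

*Yes case.* Take $z$ from Lemma 1 and put $v=\sum_{ab\in E}z_{ab}u_{ab}$. This vector vanishes on the balanced patterns of variable nodes. Hence
$$\sum_Xw|v|=\theta F(z)\ge\theta\eta_0\|v\|_1/2.$$
By (13), $\Delta(S)>0$.

*No case.* Let $v$ be a normalized null vector, and put $\delta=\|v_{X^c}\|_1$. For each variable node $a$ and pair node $b$, let $y_{ab}=\langle\psi_{ba},v_{X_b}\rangle$. From $Gv=0$, (12), and $q\mu=O(1)$, we obtain, entrywise,
$$q\,v_{X_a}=\sum_by_{ab}\psi_{ab}+O(\delta).$$
The functions $\psi_{ab}$ on $X_a$ are orthogonal, so $\langle\psi_{ab},v_{X_a}\rangle=y_{ab}+O(\delta)$. The same argument on $X_b$ then gives
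$$q\,v_{X_b}=\sum_ay_{ab}\psi_{ba}+O(n\delta).$$
Discarding these errors changes $\sum_Xw|v|$ by $O(\theta n^3\delta)$, which is at most $\delta/2$ for small $c_0$.

Split $y$ into its part $z$ on edges and its part $y'$ on nonedges. The functions $g_a$ contribute $\theta F(z)+O(\theta\|y'\|_1)$, with an implied constant independent of $L$.

Now fix a balanced pattern at a variable node $a$, and a pair node $b_0$ not adjacent to $a$. On the columns with this pattern, $\psi_{ab_0}$ is orthogonal to every other $\psi_{ab}$, because any $D+3$ of the chosen vectors are independent modulo $W$. The mean of $|\sum_by_{ab}\psi_{ab}|$ over these columns is therefore at least $|y_{ab_0}|$. So the added penalties contribute at most $-\theta L\|y'\|_1$. For large $L$, Lemma 1 gives
$$\sum_Xw|v|-\delta\le-\theta\eta_0\|y\|_1-\delta/2.$$
The two expansions above also give $1\le2\|y\|_1+O(n^2\delta)$. The right side is thus at most $-c_1n^{-3}$ for some constant $c_1>0$. By (13), $\Delta(S)<0$. □
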